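# How to Prove that an MCMC Simulation is a Permutation by Reading Each Move from Both Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Markov chain leaves some distribution invariant. Neal (2012) showed that once a few auxiliary variables are added to the state, a simulation of the chain becomes a random permutation or, for real-valued probabilities and continuous states, a random one-to-one map that preserves volume. His proof treats four maps separately, using four inverse formulas and three Jacobian determinants. I prove the result for the same four maps by one argument, which needs neither. An extended state can be read as a move leaving the current state, or as a move arriving at it, and each of the maps merely passes from one reading to the other. All that must be checked is that sampling by inversion works. No smoothness is needed, so the proof also covers continuous chains for which the Jacobian does not exist.

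## 1 Introduction

One might expect that showing a map preserves volume means computing a Jacobian. This is how it has been done for "permutation MCMC", the method of Neal (2012) for running a Markov chain Monte Carlo (MCMC) sampler so that it neither merges states nor contracts volume. The method extends the state, $x$, with the uniform variate, $u$, that drives the transition, and with a height, $y$, under the graph of the target distribution if this is not uniform. Transition $i$ applies a fixed map, $\Phi$, to the extended state, and then shifts $u$ circularly by an amount $s_i$.

Neal gives versions of $\Phi$ for uniform distributions on a finite set, for other discrete distributions, for Metropolis-Hastings updates, and for continuous distributions (where $u$ and $s_i$ each become a pair of numbers). His theorem is that each version has two properties:

1) For every $n$ and every choice of $s_0,\ldots,s_{n-1}$, the first $n$ transitions map the extended state space one-to-one onto itself, preserving volume. When this space is finite, they form a permutation.

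2) If $u_0,s_0,s_1,\ldots$ are independent and uniform, then from any $x_0$ (and $y_0$), the sequence $x_0,x_1,\ldots$ is a realization of the original chain.

For continuous transition densities, property (1) holds after sets of volume zero are removed. Section 4 shows that this qualification cannot be avoided.

In this paper, I prove the theorem by writing each version of $\Phi$ as two equations that mirror each other. The first converts the old extended state to a move of the chain. The second is the same equation for the reversed chain, and converts that move to the new extended state. Since the first conversion is one-to-one and preserves measure, so does the second, and hence so does $\Phi$. Sections 2 to 4 put the maps in this form, and a single short appendix takes the place of Neal's Appendices A to D.

The ingredients are old. Numbering the edges of a regular graph at both ends gives the "rotation map" of Reingold, Vadhan, and Wigderson (2002), used for directed graphs by Reingold, Trevisan, and Vadhan (2006). My argument for the finite uniform case is theirs, and for that case alone I claim no improvement on it. Matching pieces of equal measure is the idea behind Kümmerer's dilations of Markov chains (see Köstler, Krishnan, and Wills, 2020, Section 3.4). Conditional distribution functions were used as coordinates by Rosenblatt (1952), and Tierney (1998) treats reversibility as symmetry under exchange of two states. Decoding with one conditional distribution and encoding with the opposite one is also how bits-back coding works (Townsend, Bird, and Barber, 2019). My contribution is to show that the edge-numbering argument proves all of Neal's theorem, for his exact maps.

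The closest earlier argument for continuous states is that of Murray and Elliott (2012), who independently found related updates and verified them by successive changes of variable. I compare their argument and Neal's with the present one in Section 5.

## 2 Viewing the map for a uniform distribution as a relabelling of moves

Throughout, $T(x,x')$ gives the transition probabilities of a chain that leaves invariant a distribution proportional to $\pi(x)>0$. The reversed chain, $\widetilde T$, is defined by

$$\pi(x)\,T(x,x') \;=\; \pi(x')\,\widetilde T(x',x) \tag{1}$$

Invariance says exactly that the rows of $\widetilde T$ sum to one. I write $F(x,x')$ for the probability that $T$ moves from $x$ to a state strictly less than $x'$, and define $\widetilde F$ in the same way from $\widetilde T$. Primes mark values after $\Phi$ is applied, but before the shift.

To begin, let $\pi$ be constant on $\mathcal X=\{0,\ldots,M-1\}$, and let every $T(x,x')$ be a multiple of $1/Q$. The extended state space is $\mathcal X\times\mathcal U$, with $\mathcal U=\{0,\ldots,Q-1\}$, and shifts are modulo $Q$. Call $(x,x',j)$ a *move* if $j$ is an integer with $0\le j<Q\,T(x,x')$. The map $\Phi$ from $(x,u)$ to $(x',u')$ is given by

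$$u \;=\; Q\,F(x,x')+j, \qquad\quad u' \;=\; Q\,\widetilde F(x',x)+j \tag{2}$$

We solve the left equation for $x'$ and $j$, which is the usual way of drawing $x'$, and then read $u'$ from the right equation. Eliminating $j$ gives Neal's equations (2) and (3).

The left equation numbers the $Q$ moves that leave $x$, and the right equation numbers the $Q$ moves that arrive at $x'$. For example, take $M=Q=3$ and

$$T \;=\; \frac13\begin{bmatrix}2&1&0\\0&1&2\\1&1&1\end{bmatrix} \tag{3}$$

Here are the nine moves, written as strings $xx'j$, arranged by departure and by arrival:

$$\begin{array}{c|ccc} & u=0&u=1&u=2\\ \hline x=0&000&001&010\\ x=1&110&120&121\\ x=2&200&210&220\end{array}
\qquad\quad
\begin{array}{c|ccc} & u'=0&u'=1&u'=2\\ \hline x'=0&000&001&200\\ x'=1&010&110&210\\ x'=2&120&121&220\end{array} \tag{4}$$

The map sends the position of a move in the left table to its position in the right table. The move $121$, for instance, gives $\Phi(1,2)=(2,1)$. Each table lists every move once, so $\Phi$ is a permutation.

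The Appendix shows in this way that every version of $\Phi$ is one-to-one, onto, and volume preserving. Property (1) follows, since circular shifts are also maps of this kind, and so are compositions of such maps.

Property (2) holds for the reason Neal gives, which applies to all four versions. Given $u_0,s_0,\ldots,s_{i-1}$, the value to which $s_i$ is added is fixed, so $u_{i+1}$ is uniform and independent of $u_0,\ldots,u_i$. The $u_i$ are therefore independent uniform variates, and $x_{i+1}$ is found from $x_i$ and $u_i$ as in an ordinary simulation. Neither argument changes if the chain varies from step to step, according to a fixed schedule or to independent random choices.

## 3 Extension to non-uniform discrete distributions

If the values of $\pi$ are multiples of $1/P$, and those of $T$ are multiples of $1/Q$, we can follow Neal in splitting $x$ into the states $(x,y)$, for integers $0\le y<P\pi(x)$. We move from $(x,y)$ to $(x',y')$ with probability $T(x,x')/(P\pi(x'))$. The rows of this matrix sum to one, and so do its columns, since

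$$\sum_x P\pi(x)\,\frac{T(x,x')}{P\pi(x')} \;=\; \sum_x \widetilde T(x',x) \;=\; 1 \tag{5}$$

Its entries are multiples of $1/Q^+$, where $Q^+=Q\,(\max_x P\pi(x))!$. Section 2 therefore applies, with the pairs $(x,y)$ in lexicographic order.

When $\pi$ and $T$ take arbitrary real values, the extended state is $(x,y,u)$, with real $y\in[0,\pi(x))$ and $u\in[0,1)$. States with $\pi(x)=0$ have no room for $y$, and are discarded. Volume is area in $(y,u)$ summed over $x$, and shifts are modulo one. It is convenient to express the old and new heights as fractions, $r$ and $r'$, in $[0,1)$:

$$y \;=\; \pi(x)\,r, \qquad\quad y' \;=\; \pi(x')\,r' \tag{6}$$

A move is now a tuple $(x,r,x',r')$ with $T(x,x')>0$, and $\Phi$ is given by

$$u \;=\; F(x,x')+T(x,x')\,r', \qquad\quad u' \;=\; \widetilde F(x',x)+\widetilde T(x',x)\,r \tag{7}$$

The left equation determines $x'$ and $r'$, and the right equation then gives $u'$. These are Neal's equations (22) to (24), rearranged. They have the same symmetry as equation (2): the right half is the left half for the reversed chain, with primed and unprimed variables exchanged.

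For a Metropolis-Hastings update, Neal uses a different map, which avoids computing the total probability of rejection. Let $S(x,x')$ be the proposal probabilities, and let $G(x,x')=\sum_{\xi<x'}S(x,\xi)$. The probability, $A(x,x')$, of both proposing and accepting $x'$ satisfies

$$\pi(x)\,A(x,x') \;=\; \min\big[\,\pi(x)S(x,x'),\ \pi(x')S(x',x)\,\big] \;=\; \pi(x')\,A(x',x) \tag{8}$$

State $x'$ is proposed when $u-G(x,x')$ lies in $[0,S(x,x'))$, and is accepted when it lies in $[0,A(x,x'))$. On rejection, $\Phi$ leaves $(x,y,u)$ unchanged. On acceptance,

$$u \;=\; G(x,x')+A(x,x')\,r', \qquad\quad u' \;=\; G(x',x)+A(x',x)\,r \tag{9}$$

This is the map of Neal's equations (28) to (32). It has the form of equation (7), with $A$ serving as its own reversal.

## 4 Extension to continuous distributions

Now let $\pi$ and $T$ be densities on an interval $(a,b)$, which may be unbounded. I assume no regularity beyond measurability. Points where $\pi$ is zero are again discarded, and $T$ is taken to be a chain on the points that remain, with density zero elsewhere. By invariance, the function $\widetilde T(x',\cdot)$ defined by equation (1) integrates to one for almost every $x'$. For other $x'$ we can use $T(x',\cdot)$ in its place, since equation (1) will be needed only almost everywhere.

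The extended state is $(x,y,u,v)$, with $y\in[0,\pi(x))$ and $u,v\in[0,1)$. Volume is Lebesgue measure, and both $u$ and $v$ are shifted modulo one. For $0<u<1$, the next state is

$$x' \;=\; q(x,u) \;=\; \max\{\,\xi : F(x,\xi)\le u\,\} \tag{10}$$

With moves and heights as in Section 3, the map of Neal's equations (38) to (41) is

$$(u,v) \;=\; \big(F(x,x'),\ r'\big), \qquad\quad (u',v') \;=\; \big(\widetilde F(x',x),\ r\big) \tag{11}$$

The two halves again mirror each other. The map is undefined if $u=0$ or $\pi(x')=0$, but from any $x$ this has probability zero, so property (2) is unaffected.

Neal states that this map is one-to-one without excluding any null set, but some exclusion is necessary. Let $\pi$ be the indicator function of $(0,1]\cup[2,3)$, and let $T(x,x')=\pi(x')/2$. Then $\widetilde F(x',1)=\widetilde F(x',2)=1/2$, so $(1,y,u,v)$ and $(2,y,u,v)$ have the same image. If $\pi$ and $T$ are positive everywhere, however, the proof in the Appendix removes only the states with $u=0$.

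Neal also uses two updates for multi-dimensional states. A Gibbs sampling update is equation (11) applied to one coordinate, with the others held fixed. It preserves volume for each value of the other coordinates, and hence overall, by Tonelli's theorem. A random-walk Metropolis update with offset $\delta$ proposes $x'=x+\sigma\delta$, where $\sigma=+1$ if $u<1/2$ and $\sigma=-1$ otherwise. This is equation (9) with $S=1/2$, and with $G$ equal to $0$ for a move of sign $+1$ and $1/2$ for a move of sign $-1$. The state space here can be $\mathbb R^d$, a torus, or any group in which translations preserve volume.

## 5 The role of derivatives in earlier proofs

Neal's proof occupies his equations (55) to (82). It exhibits an inverse for each of the four maps, and evaluates two $2\times2$ determinants and one $4\times4$ determinant. The last of these contains the derivative of $\widetilde F(x',x)$ with respect to $x'$, which appears twice and cancels.

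This derivative need not exist. Let $\pi=1$ on $(0,1)$, and let $T(x,x')=1+g(x)g(x')$, where $g$ is continuous and nowhere differentiable, with $|g|<1$ and integral zero. This chain satisfies Neal's assumption of continuity in total variation. But $\widetilde F(x',x)=x+g(x')\int_0^x g$ has no derivative in $x'$ unless the integral vanishes. The proof below covers this chain, since it only ever uses a distribution function with its conditioning state held fixed.

The shortest earlier calculation that I know of is in equations (12) to (14) of Murray and Elliott (2012). They multiply $\pi(x)$ by two one-dimensional derivatives, $T$ and $1/\widetilde T$, which is the infinitesimal form of the factorization used below. Their calculation takes for granted that the distribution functions can be differentiated and inverted. They make separate calculations for discrete and Metropolis-Hastings updates, using maps that differ from Neal's and do not preserve volume.

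Later work has followed the same route. Diluvi, Bloem-Reddy, and Campbell (2024) prove a mixed discrete and continuous change-of-variables formula to justify a related Gibbs update. Xu and Campbell (2025) appeal to Murray and Elliott's Jacobian for a related Metropolis-Hastings update, and give a further argument to recover whether the proposal was accepted.

Passing through the space of moves makes such steps unnecessary for Neal's maps. Invertibility and preservation of volume come together, and only the forward half of each map is examined. The inverse, which Neal needs for importance sampling, can be read from equation (12) below. It is the map $\Phi$ of the reversed chain.

## Appendix: Proof that all four maps are one-to-one and preserve volume

Call a map between measure spaces an *isomorphism* if it is one-to-one and onto, is measurable in both directions, and carries the first measure to the second. For equation (11) only, a null set may first be removed from each space. Inverses and compositions of isomorphisms are isomorphisms.

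Give the moves $(x,x',j)$ counting measure. Give the moves $(x,r,x',r')$ the density $\pi(x)T(x,x')$, relative to counting measure on discrete coordinates and Lebesgue measure on continuous ones. Let $R$ exchange the primed and unprimed coordinates of a move, leaving $j$ alone. By equation (1), $R$ is an isomorphism from the moves of $T$ to the moves of $\widetilde T$.

Let $D$ take a move of $T$ to the extended state given by the left half of equation (2), (7), or (11), with $y=\pi(x)r$ in the last two cases. Define $\widetilde D$ in the same way from $\widetilde T$. Once $D$ is known to be invertible, these equations say that

$$\Phi \;=\; \widetilde D\circ R\circ D^{-1} \tag{12}$$

It therefore suffices to show that $D$ is an isomorphism for every chain, since this covers $\widetilde D$ as well. As $D$ does not change $x$, Tonelli's theorem lets us check this with $x$ fixed.

*Equation (2).* As $x'$ varies, the blocks of $Q\,T(x,x')$ consecutive integers starting at $Q\,F(x,x')$ partition $\mathcal U$. So $(x',j)\mapsto u$ is one-to-one and onto.

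*Equation (7).* As $x'$ varies, the half-open intervals of length $T(x,x')$ starting at $F(x,x')$ partition $[0,1)$. The map $r'\mapsto u$ rescales $[0,1)$ onto such an interval, carrying $T(x,x')\,dr'$ to $du$. Likewise, $r\mapsto y$ rescales $[0,1)$ onto $[0,\pi(x))$, carrying $\pi(x)\,dr$ to $dy$.

*Equation (11).* Here $r\mapsto y$ is as before, and $v=r'$, so only $x'\mapsto u$ remains. Since $F(x,\cdot)$ is continuous and non-decreasing, with limits $0$ and $1$, we have for $0<u<1$ that

$$F(x,q(x,u))=u, \qquad\quad q(x,u)<\xi \iff u<F(x,\xi) \tag{13}$$

The second statement shows that $q$ is jointly measurable, and that $q(x,\cdot)$ carries $du$ to $T(x,x')\,dx'$. The first shows that $q(x,\cdot)$ is one-to-one, with inverse $F(x,\cdot)$ on its range. This range is given by the measurable conditions $0<F(x,x')<1$ and $q(x,F(x,x'))=x'$, and has probability one because $q(x,u)$ always lies in it. After removing the moves outside this range, and the null set of $u$ for which $u=0$ or $T(x,q(x,u))=0$, we have an isomorphism.

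*Equation (9).* Replace $T$ and $F$ by $A$ and $G$ in the argument for equation (7). The intervals are still disjoint, since $A\le S$, so $D$ is an isomorphism onto the set of extended states at which the proposal is accepted. By equation (8), $R$ is an isomorphism from the moves of $A$ to themselves. So $\Phi$ equals the isomorphism $D\circ R\circ D^{-1}$ on that set, and the identity on its complement. For a random-walk update, record $\sigma$ in place of $x'$. The exchange is then $R(x,r,\sigma,r')=(x+\sigma\delta,\,r',\,-\sigma,\,r)$, which is an isomorphism by equation (8) and the fact that translations preserve volume. ∎
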